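# STRONG CONVERGENCE FOR SPLIT VARIATIONAL INCLUSION PROBLEMS AT A COST GOVERNED BY THE SINGULAR VALUES OF THE LINEAR OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the split variational inclusion $0\in B_1(x)$, $0\in B_2(Ax)$ in real Hilbert spaces, where $B_1,B_2$ are maximal monotone, $A$ is bounded and linear, and a solution exists. Phairatchatniyom et al. proved that an inertial scheme converges strongly to the solution of least norm, without a rate. Under the same assumptions we give a cutting-plane scheme that has the same strong limit, needs no estimate of $\|A\|$, and has an explicit cost. The cost is expressed by a function $N_A$ built from the singular values of $A$.

This cost is optimal for each individual $A\ne0$ whose target space has dimension at least two. Suppose that a solution of norm at most $R$ exists, and that the two resolvent residuals must be reduced to $\varepsilon/\|A\|$ and $\varepsilon$. Then, up to absolute constants, the best deterministic method needs $N_A(R/\varepsilon)$ evaluations of a fixed resolvent of $B_2$ in the worst case. The order is $\varepsilon^{-2}$ for noncompact $A$, $\varepsilon^{-2/(2\alpha+1)}$ for singular values $k^{-\alpha}$, and $d\log(1/\varepsilon)$ for rank $d$. Evaluations of the resolvent of $B_1$ are bounded separately. The arithmetic cost of the finite-dimensional subproblems is not counted.

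**MSC:** 47H05, 47J25, 65J15, 65Y20, 90C60

**Keywords:** Split variational inclusion problem, Strong convergence, Singular values, Cutting-plane method, Oracle complexity

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $B_i:H_i\to2^{H_i}$ $(i=1,2)$ are maximal monotone, and $A:H_1\to H_2$ is bounded and linear. The *split variational inclusion problem* of Moudafi [14] reads

$$\text{find } x\in H_1 \text{ with } 0\in B_1(x) \tag{1.1}$$

$$\text{and } 0\in B_2(Ax). \tag{1.2}$$

Its solution set $\Omega$ is closed and convex. When $\Omega\neq\emptyset$, we write $x^*=P_\Omega(0)$. We fix $\lambda>0$ and put $J_i=(I+\lambda B_i)^{-1}$. A point $x$ is called an *$(\eta,\varepsilon)$-solution* if

$$\|x-J_1x\|\le\eta\qquad\text{and}\qquad\|Ax-J_2Ax\|\le\varepsilon .$$

Most methods for (1.1)–(1.2) descend from the iteration of Byrne, Censor, Gibali and Reich [5],

$$x_{n+1}=J_1\big(x_n-\gamma A^*(I-J_2)Ax_n\big). \tag{1.3}$$

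Phairatchatniyom, ur Rehman, Abubakar, Kumam and Martínez-Moreno [16] added inertia and a shrinking factor:

$$\begin{cases}w_n=(1-\beta_n)\,[x_n+\theta_n(x_n-x_{n-1})],\\ x_{n+1}=J_1\big(w_n-\gamma_nA^*(I-J_2)Aw_n\big).\end{cases} \tag{1.4}$$

Their main result [16, Theorem 3.2] states that $x_n\to x^*$ whenever $\Omega\ne\emptyset$. It requires $\gamma_n$ to stay in a compact subinterval of $(0,1/\|A\|^2)$, together with $\beta_n\to0$, $\sum\beta_n=\infty$ and $\theta_n\|x_n-x_{n-1}\|=o(\beta_n)$. It does not bound the work needed to reach a given accuracy.

Related algorithms use self-adaptive step sizes [22] or treat more general inclusions by regularization [7]. Rates of metastability are known for Tikhonov–Mann iterations [8]. A residual bound follows from Lieder's estimate [12] for Halpern's iteration. Indeed, let $T$ be the map in (1.3) with $\gamma=1/\|A\|^2$, and let $\|x^*\|\le R$. Halpern's iteration started at the origin gives $\|x_n-Tx_n\|=O(R/n)$. Since

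$$\gamma\|Ax-J_2Ax\|^2\le\|x-x^*\|^2-\|Tx-x^*\|^2,$$

the second residual falls below $\varepsilon$ after $O(\|A\|^2R^2/\varepsilon^2)$ steps. For split feasibility problems, acceleration [2] improves this to $O(\|A\|R/\varepsilon)$. Strongly convergent accelerated schemes for minimization are studied in [19].

These estimates see $A$ only through its norm. In inverse problems, however, $A$ is usually compact. For linear equations it is classical that conjugate gradients profit from the distribution of the spectrum [21]. This suggests two questions.

1. For arbitrary maximal monotone $B_1,B_2$, can a scheme converge strongly to $x^*$ and also profit from the decay of the singular values of $A$, without knowing them?
2. For one given operator $A$, what is the least possible cost?

We answer both, measuring cost by evaluations of $J_2$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $A$ (see Section 2), and let $\log_+t=\log\max\{1,t\}$. For $\rho,t>0$ define

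$$\mathcal H_A(\rho)=\sum_{k\ge1}\log_+\frac{s_k}{\rho},\qquad N_A(t)=\min\Big\{N\in\{1,2,\dots\}:\ \mathcal H_A\big(\sqrt N/t\big)\le N\Big\}. \tag{1.5}$$

Theorem 3.2 obtains the conclusion of [16], under the same assumptions on the problem, with a cost bound in terms of $N_A$. Theorem 3.4 shows that $N_A(R/\varepsilon)$ is the deterministic complexity up to absolute constants, provided that $\dim H_2\ge2$ and $\eta\|A\|\le\varepsilon$. The order $\varepsilon^{-2}$ is thereby improved for every compact $A$. We know of no earlier bound of this kind for (1.1)–(1.2). The scheme differs from (1.4): it stores half-spaces and solves finite-dimensional subproblems, so the gain concerns operator evaluations and not arithmetic.

Several ingredients are borrowed.

- Cutting through a barycentre is the method of Levin and Newman; see [15, 3]. Barycentres with Gaussian or log-concave weights appear in [9, 4].
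- The link between small-ball probabilities and entropy is due to Kuelbs and Li [10]. Spectral mistake bounds for linear classification appear in [6].
- Our auxiliary point is updated as in mirror descent [15], and the upper and lower estimates of $\|x^*\|$ are handled in the spirit of level methods [11].
- The lower bound adapts the bisection adversary of Nemirovsky and Yudin [15]. It is transferred to resolvents by a new construction, Lemma 2.7.

Section 2 collects the tools. Section 3 contains the algorithm, its analysis and the lower bound. Section 4 treats split feasibility and split minimization. Section 5 gives examples and a comparison with (1.4).

## 2. Preliminaries

A map $F$ on a Hilbert space is *firmly nonexpansive* if $\|Fx-Fy\|^2\le\langle Fx-Fy,x-y\rangle$ for all $x,y$.

**Lemma 2.1.** [1] *Let $H$ be a real Hilbert space and $\lambda>0$.*

1. *A map $F:H\to H$ is firmly nonexpansive if and only if $I-F=(I+\lambda B)^{-1}$ for some maximal monotone $B$. In this case $F^{-1}(0)=B^{-1}(0)$.*
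2. *If $F$ is firmly nonexpansive, $x_n\rightharpoonup x$ and $Fx_n\to0$, then $Fx=0$.*

The *singular values* of the bounded operator $A$ are
$$s_k=\inf\{\|A-A'\|:\operatorname{rank}A'<k\}.$$
They tend to zero exactly when $A$ is compact. Restricting $A$ to a subspace does not increase them.

**Lemma 2.2.** [17] *For $k\le\dim H_2$, the number $s_k$ is the supremum of $\min\{\|A^*y\|:y\in W,\ \|y\|=1\}$ over all $k$-dimensional subspaces $W\subset H_2$.*

The inequality defining $N_A(t)$ in (1.5) holds for all $N\ge t^2\|A\|^2$. If it holds for one $N$, it holds for all larger $N$. Thus $N_A$ is finite and nondecreasing.

**Lemma 2.3.** *Let $t,t'>0$.*

1. *$N_A(ct)\le c^2N_A(t)$ for every integer $c\ge1$.*
2. *$N_A(t)\ge\frac23\log_+(t\|A\|)$.*
3. *If $t'\ge2\|A\|t^2$, then $N_A(t)\le\lceil N_A(t')/2\rceil$.*

*Proof.* (1) Replacing $(t,N)$ by $(ct,c^2N)$ leaves $\sqrt N/t$ unchanged.

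(2) For $N=N_A(t)$, the first term of the series gives $\log_+(t\|A\|)\le N+\frac12\log N\le\frac32N$.

(3) For $N=N_A(t')$ we have $(ts_k/\sqrt{N/2})^2\le t's_k/\sqrt N$. Hence $\mathcal H_A(\sqrt{N/2}/t)\le N/2$. ∎

**Lemma 2.4.** *In finite dimension the following hold.*

1. (Prékopa [18]) *The convolution of two log-concave functions is log-concave.*
2. (Grünbaum's inequality, in the form given in [13]) *For a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.*
3. (Šidák [20]) *For a centred Gaussian vector $(\xi_1,\dots,\xi_m)$ and $c>0$, one has $\mathbb P(\max_j|\xi_j|\le c)\ge\prod_j\mathbb P(|\xi_j|\le c)$.*

A *polyhedron* is an intersection of finitely many closed half-spaces, possibly none. Fix $\tau>0$, and let $K\subset H_1$ be a polyhedron. Take a finite-dimensional subspace $E$ containing the normals of its half-spaces, and a standard Gaussian vector $Z$ in $E$. For $a\in H_1$ put

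$$G_K(a)=\mathbb P(a+\tau Z\in K).$$

If $K$ has nonempty interior, then $G_K>0$, and we put

$$\Pi_K(a)=\mathbb E\,[\,a+\tau Z\mid a+\tau Z\in K\,].$$

Enlarging $E$ adds independent centred coordinates that do not affect membership in $K$. So neither quantity depends on $E$.

**Definition 2.5.** A point $w$ is a *$\zeta$-centre* of $(a,K)$ if $\|w-\Pi_K(a)\|\le\zeta$ and $G_{K'}(a)\le\frac23G_K(a)$ for every set of the form
$$K'=K\cap\{x:\langle g,w-x\rangle\ge0\},\qquad g\neq0 .$$

**Lemma 2.6.** *Let $K$ be a polyhedron with nonempty interior, let $a,u\in H_1$, and put*
$$\Phi_u(a,K)=\tfrac12\|a-u\|^2+\tau^2\log G_K(a).$$

1. *$\Pi_K(a)$ is a $\zeta$-centre of $(a,K)$ for every $\zeta\ge0$.*
2. *If $w$ is a $\zeta$-centre and $d\in H_1$, then*
$$\Phi_u(a-d,K)\le\Phi_u(a,K)-\langle d,w-u\rangle+\zeta\|d\|+\tfrac12\|d\|^2 .$$
3. *Suppose that $K=\{x:\langle Ax,e_j\rangle\le c_j,\ 1\le j\le m\}$ with unit vectors $e_j\in H_2$. Suppose also that $\varepsilon>0$ and $\langle Au,e_j\rangle\le c_j-\varepsilon$ for all $j$. Then*
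$$\Phi_u(a,K)\ge-\tau^2\Big[\frac m{20}+\mathcal H_A\Big(\frac{\varepsilon}{2\tau}\Big)\Big].$$

*Proof.* (1) Choose $E$ containing $g$. The law of $Z$ conditioned on $a+\tau Z\in K$ has a log-concave density. By Lemma 2.4(2), a cut through $\Pi_K(a)$ removes at least the fraction $1/e>1/3$ of its mass.

(2) The function $G_K$ is the convolution of the indicator of $K\cap E$ with a Gaussian density, evaluated at $P_Ea$. So $\log G_K$ is smooth, and it is concave by Lemma 2.4(1). Differentiation under the integral gives $\tau^2\nabla\log G_K(a)=\Pi_K(a)-a$. Therefore
$$\Phi_u(a-d,K)\le\Phi_u(a,K)-\langle d,\Pi_K(a)-u\rangle+\tfrac12\|d\|^2,$$
and the claim follows.

(3) The set $\Sigma=\{z\in E:|\langle Az,e_j\rangle|\le\varepsilon\text{ for all }j\}$ is symmetric, and $u+\Sigma+E^\perp\subset K$. With $b=P_E(u-a)$, a change of variables and symmetry give
$$G_K(a)\ge\mathbb P(\tau Z\in b+\Sigma)=e^{-\|b\|^2/2\tau^2}\,\mathbb E\Big[\cosh\frac{\langle b,Z\rangle}{\tau}\,\mathbf 1_{\{\tau Z\in\Sigma\}}\Big].$$
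Hence $\Phi_u(a,K)\ge\tau^2\log\mathbb P(\tau Z\in\Sigma)$.

Put $\rho=\varepsilon/(2\tau)$. The singular value decomposition of $A|_E$ gives a finite sum $AZ=\sum_k\sigma_k\xi_kf_k$. Here $0<\sigma_k\le s_k$, the $f_k$ are orthonormal, and the $\xi_k$ are independent standard normal variables. Let
$$Y=\sum_k\min\{\sigma_k,\rho\}\,\xi_kf_k .$$
For $\sigma\ge\rho$, the centred normal density with variance $\sigma^2$ is pointwise at least $\rho/\sigma$ times the one with variance $\rho^2$. Consequently
$$\mathbb P(\tau Z\in\Sigma)=\mathbb P\big(|\langle AZ,e_j\rangle|\le2\rho\ \ \forall j\big)\ge e^{-\mathcal H_A(\rho)}\,\mathbb P\big(|\langle Y,e_j\rangle|\le2\rho\ \ \forall j\big).$$
Each $\langle Y,e_j\rangle$ has variance at most $\rho^2$. By Lemma 2.4(3), the last probability is at least $0.954^m\ge e^{-m/20}$. ∎

The last lemma turns a maximum of affine functions into the residual map of a resolvent.

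**Lemma 2.7.** *Let $g_1,\dots,g_m\in H_2$ satisfy $\|\sum\alpha_jg_j\|^2\le\sum\alpha_j^2$ for all real $\alpha_j$. Let $f$ be a unit vector orthogonal to all $g_j$, and let $b_j$ be an affine function with gradient $g_j$. Put $M_0=0$ and $M_j=\max\{M_{j-1},b_j\}$. Then*
$$F(y)=\frac12\Big[\sum_{j=1}^m\big(M_j(y)-M_{j-1}(y)\big)g_j+\big(M_m(y)+\langle y,f\rangle\big)f\Big] \tag{2.1}$$
*is firmly nonexpansive.*

*Proof.* Write $\pi_j=M_j-M_{j-1}$ and $t=\langle y,f\rangle$. Let $\Delta$ denote the difference between the values at two points.

At every point, $\pi_j$ and $M_j-b_j$ are nonnegative and have product zero. Hence $\Delta\pi_j\,\Delta(M_j-b_j)\le0$. Since $\Delta M_j=\sum_{l\le j}\Delta\pi_l$, we obtain
$$\sum_j\Delta\pi_j\,\Delta b_j\ge\sum_j\Delta\pi_j\,\Delta M_j=\frac12\sum_j(\Delta\pi_j)^2+\frac12(\Delta M_m)^2 .$$
It follows that
$$\begin{aligned}2\langle\Delta F,\Delta y\rangle&=\sum_j\Delta\pi_j\,\Delta b_j+(\Delta M_m+\Delta t)\Delta t\\&\ge\frac12\Big[\sum_j(\Delta\pi_j)^2+(\Delta M_m+\Delta t)^2\Big]\ge2\|\Delta F\|^2 .\end{aligned}$$
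∎

## 3. Main Results

We first state the algorithm and prove its strong convergence and cost bound. We then prove the matching lower bound.

---

**Algorithm 1** Gaussian cutting-plane scheme for (1.1)–(1.2)

**Initialization:** Take $x_0,x_1\in H_1$ and $R_0>0$ with $R_0\ge\max\{\|x_0\|,\|x_1\|\}$. Take any $\{\theta_n\}\subset[0,1]$ and any positive sequences $\{\varepsilon_n\},\{\eta_n\},\{\delta_n\}$ tending to $0$. Set $R:=R_0$ and $n:=1$.

**Step 1:** Set $v_n:=x_n+\theta_n(x_n-x_{n-1})$, $D:=H_1$, $U:=R$ and $N:=4$. There is no candidate yet. Below, $\ell$ always means $\operatorname{dist}(0,D)$ for the current $D$.

**Step 2:** Begin a *round* by setting
$$a:=v_n,\qquad K:=H_1,\qquad S:=0,\qquad\tau:=R/\sqrt N,\qquad h:=(U-\ell)/N .$$

**Step 3:** While $U-\ell>2h$ and $S\le36R^2$, take a $\zeta$-centre $w$ of $(a,K)$ with $\zeta=\frac14\min\{h,\eta_n\}$, and carry out the first move that applies.

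- **(a)** If $\|w\|>U-h$, set $a:=a-hw/\|w\|$ and $S:=S+h^2$.
- **(b)** If $d:=w-J_1w$ has $\|d\|>\eta_n$, set $a:=a-d$, $S:=S+\eta_n^2$ and
$$D:=D\cap\{x:\langle d,w-x\rangle\ge\|d\|^2\}.$$
- **(c)** If $r:=Aw-J_2Aw$ has $\|r\|>\varepsilon_n$, set $S:=S+\tau^2$ and
$$K:=K\cap\{x:\langle A^*r,w-x\rangle\ge0\},\qquad D:=D\cap\{x:\langle A^*r,w-x\rangle\ge\|r\|^2\}.$$
- **(d)** Otherwise make $w$ the candidate and set $U:=\|w\|$.

**Step 4:** End the round by the first rule that applies.

- **(i)** If there is a candidate and $U-\ell\le\delta_n$, call it $x_{n+1}$, set $n:=n+1$, and go to Step 1.
- **(ii)** If $U-\ell>2h$, set $N:=2N$ and go to Step 2.
- **(iii)** If there is no candidate, set $R:=4\ell$ and $U:=R$, and go to Step 2.
- **(iv)** Otherwise go to Step 2.

---

**Remark 3.1.**

1. While $K=H_1$, one may take $w=a$. Move (a) is then a multiplication by a factor $1-\beta$, and move (b) is $a\mapsto J_1a$, as in (1.4). The essential change is move (c), which stores a cut instead of taking a step along $A^*r$.
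2. Inertia only selects the starting point of a round. It needs no safeguard, and it is not the source of the gain.
3. Computing $\ell$ is a finite quadratic program, and computing $\Pi_K(a)$ is a finite-dimensional integration. Neither uses $A$, $A^*$, $J_1$ or $J_2$. Definition 2.5 leaves room for inexact integration.

**Theorem 3.2.** *Let $B_1,B_2$ be maximal monotone, let $A$ be bounded and linear, and assume that $\Omega\ne\emptyset$. Then every iteration of Algorithm 1 terminates, and $\{x_n\}$ converges strongly to $x^*=P_\Omega(0)$. For every $n\ge1$,*
$$\|x_{n+1}-J_1x_{n+1}\|\le\eta_n,\qquad\|Ax_{n+1}-J_2Ax_{n+1}\|\le\varepsilon_n,\qquad\|x_{n+1}\|\le\|x^*\|+\delta_n. \tag{3.1}$$
*Put $\bar R=\max\{R_0,4\|x^*\|\}$ and $N_n=N_A(\bar R/\varepsilon_n)$. The number $T_n$ of evaluations of $J_2$ in iteration $n$ satisfies*
$$T_n\le C_0N_n\Big(1+\log\frac{\bar R}{R_0}+\frac{\log_+(\bar R/\delta_n)}{\log(2N_n)}\Big), \tag{3.2}$$
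*where $C_0$ is an absolute constant. In the same iteration, each of $A$ and $A^*$ is applied at most $T_n$ times, and $J_1$ is evaluated at most*
$$T_n+C_0\Big(1+\frac{\bar R^2}{\eta_n^2}\Big)\Big(\log(2N_n)+\log\frac{\bar R}{R_0}+\log_+\frac{\bar R}{\delta_n}\Big) \tag{3.3}$$
*times.*

*Proof.* We proceed through four claims.

**Claim 1.** *At all times $\Omega\subset D$, the set $K$ has nonempty interior, and $U\le R\le\bar R$. Every round begins with $h>0$ and $\|v_n\|\le3R$.*

Let $p\in\Omega$. By Lemma 2.1(1), the vectors in moves (b) and (c) satisfy
$$\langle d,w-p\rangle\ge\|d\|^2,\qquad\langle A^*r,w-p\rangle=\langle r,Aw-Ap\rangle\ge\|r\|^2>0 .$$
So $p\in D$, $A^*r\ne0$, and $p$ is an interior point of $K$. In particular $\ell\le\|x^*\|$, and therefore $R\le\bar R$. Centres exist by Lemma 2.6(1).

Within a round $U$ does not increase. If rule (iii) applies, then $U=R$ and $\ell\ge R-2h\ge R/2$. So this rule at least doubles $R$. Thus $R$ never decreases and bounds the norms of all iterates computed so far, which gives $\|v_n\|\le3R$.

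Finally, the gap $U-\ell$ is positive after Step 1 and after each of the rules (ii)–(iv).

**Claim 2.** *Every round is finite. It evaluates $J_2$ at most $37N$ times and contains at most $36R^2/\eta_n^2+1$ moves (b).*

Moves (a), (b) and (c) increase $S$ by fixed positive amounts, and a move is made only when $S\le36R^2$. So there are finitely many moves (a), at most $36R^2/\eta_n^2+1$ moves (b), and at most $36N+1$ moves (c).

The gap starts at $Nh$ and never increases during the round. Each move (d) lowers it by at least $h$, so there are at most $N-1$ such moves. Only moves (c) and (d) evaluate $J_2$.

**Claim 3.** *If a round ends by rule (ii), then $N<4N_n$.*

At the end of such a round, $U-\ell>2h$, and hence $S>36R^2$. Let $u$ be the point of least norm in the final set $D$. Then $u$ satisfies every inequality added to $D$ during the round. Moreover, $\|u\|<U-2h$ for every value taken by $U$ during the round.

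We follow $\Phi=\Phi_u(a,K)$ through the round. Initially $\Phi=\frac12\|v_n-u\|^2\le8R^2$.

In move (a), the vector $d=hw/\|w\|$ satisfies
$$\langle d,w-u\rangle\ge h(\|w\|-\|u\|)\ge h^2=\|d\|^2 .$$
In move (b), we have $\langle d,w-u\rangle\ge\|d\|^2$ because $u\in D$. In both cases $\zeta\le\|d\|/4$. By Lemma 2.6(2), $\Phi$ drops by at least $\|d\|^2/4$, which is at least a quarter of the increase of $S$.

In move (c), Definition 2.5 shows that $\Phi$ drops by at least
$$\tau^2\log\tfrac32\ge\frac{\tau^2}4+\frac{\tau^2}{20}.$$
Move (d) leaves $\Phi$ unchanged. Hence, if the round contains $m$ moves (c), then at its end
$$\Phi\le8R^2-\frac S4-\frac{m\tau^2}{20}<-R^2-\frac{m\tau^2}{20}. \tag{3.4}$$

Each half-space of $K$ has the form $\langle Ax,e_j\rangle\le\langle Aw,e_j\rangle$, where $e_j=r/\|r\|$ and $w,r$ come from a move (c). Since $u\in D$, we have $\langle Au,e_j\rangle\le\langle Aw,e_j\rangle-\varepsilon_n$. Lemma 2.6(3) gives
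$$\Phi\ge-\frac{m\tau^2}{20}-\tau^2\,\mathcal H_A\Big(\frac{\varepsilon_n}{2\tau}\Big). \tag{3.5}$$
Combining (3.4) and (3.5) with $\tau^2=R^2/N$, we get
$$\mathcal H_A\Big(\frac{\varepsilon_n\sqrt N}{2R}\Big)>N .$$
Thus $N<N_A(2R/\varepsilon_n)\le4N_n$ by Lemma 2.3(1).

**Claim 4.** *Iteration $n$ terminates, and (3.1)–(3.3) hold.*

By Claim 3, $N$ takes only values $4,8,16,\dots$ below $8N_n$. We count the rounds by the rule that ends them.

- Rule (ii) is used at most once for each value of $N$.
- Rule (iii) is used at most $\log_2(\bar R/R_0)$ times, because it at least doubles $R$.
- A round ending by rule (iv) multiplies the gap by at most $2/N$ and leaves it above $\delta_n$. The gap is at most $\bar R$, and it cannot increase once a candidate exists. So rule (iv) is used at most $\log_+(\bar R/\delta_n)/\log(N/2)$ times with a given $N$, and at most $\log_+(\bar R/\delta_n)/\log2$ times altogether.

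Rule (i) is therefore reached. By Claim 2,
$$T_n\le37\Big[16N_n+8N_n\Big(1+\log_2\frac{\bar R}{R_0}\Big)+\log_+\frac{\bar R}{\delta_n}\sum_{4\le2^j<8N_n}\frac{2^j}{(j-1)\log2}\Big].$$
The last sum is at most an absolute constant times $N_n/\log(2N_n)$. This proves (3.2).

The operators $A$ and $A^*$ are needed only in moves (c) and (d), at most once each per move. The resolvent $J_1$ is evaluated once in each move (b), (c) or (d). Claim 2 and the count of rounds now give (3.3).

A candidate is an $(\eta_n,\varepsilon_n)$-solution by construction. Rule (i) gives $\|x_{n+1}\|=U\le\ell+\delta_n\le\|x^*\|+\delta_n$. So (3.1) holds, and Claim 4 is proved.

It remains to prove convergence. By (3.1), $\{x_n\}$ is bounded. Let $z$ be a weak cluster point. Since $A$ is weakly continuous, (3.1) and Lemma 2.1 give $z\in\Omega$. Also $\|z\|\le\limsup\|x_n\|\le\|x^*\|$, so $z=x^*$. Hence $x_n\rightharpoonup x^*$, and
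$$\limsup_{n\to\infty}\|x_n-x^*\|^2=\limsup_{n\to\infty}\|x_n\|^2-\|x^*\|^2\le0 .$$
∎

The bound (3.2) does not involve $\eta_n$. Suitable tolerances, chosen without any knowledge of $A$, keep its last factor bounded.

**Corollary 3.3.** *In Theorem 3.2, let $A\ne0$ and $\delta_n=1/n$. If $\varepsilon_n\le2^{-n}$, then $T_n=O(N_n)$. If $\varepsilon_n=2^{-3^n}$, then also $T_1+\dots+T_n=O(N_n)$. The implied constants may depend on the problem and on $R_0$.*

*Proof.* By Lemma 2.3(2), $N_n$ grows at least linearly in $n$. So the bracket in (3.2) is bounded. For $\varepsilon_n=2^{-3^n}$, Lemma 2.3(3) gives $N_n-1\le(N_{n+1}-1)/2$ for all large $n$. Hence $N_1+\dots+N_n\le2N_n+n+O(1)$. ∎

For the lower bound, a *deterministic method* is given $A$, $B_1$, $\lambda$, $R$, $\eta$ and $\varepsilon$ in full. It learns about $B_2$ only by evaluating $J_2$, with the fixed parameter $\lambda$, at points of $H_2$. Each query, and the output, may be an arbitrary function of the given data and the earlier answers.

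Let $\operatorname{Comp}_A(R,\eta,\varepsilon)$ be the least $q$ such that some deterministic method returns an $(\eta,\varepsilon)$-solution after at most $q$ queries, for all maximal monotone $B_1,B_2$ for which $\Omega$ contains a point of norm at most $R$.

**Theorem 3.4.** *Let $\dim H_2\ge2$, and let $A:H_1\to H_2$ be any bounded linear operator. Let $R,\eta,\varepsilon>0$ with $\eta\|A\|\le\varepsilon$. Then*
$$2^{-13}N_A(R/\varepsilon)-1\ \le\ \operatorname{Comp}_A(R,\eta,\varepsilon)\ \le\ 16\,C_0\,N_A(R/\varepsilon).$$

*Proof.* For the upper bound, run the first iteration of Algorithm 1 with exact barycentres, $x_0=x_1=0$, $R_0=\delta_1=4R$, $\eta_1=\eta$ and $\varepsilon_1=\varepsilon$. Then apply (3.2) and Lemma 2.3(1).

For the lower bound, consider a method that always succeeds within $q$ queries. Put $t=R/(32\varepsilon)$ and $N=N_A(t)-1$. It suffices to prove $q\ge N/8$, because Lemma 2.3(1) then gives
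$$N_A(R/\varepsilon)\le2^{10}(8q+1)\le2^{13}(q+1).$$
We may assume $N\ge1$.

*Choice of coordinates.* Put $L_i=\log_+(ts_i/\sqrt N)$. By (1.5), $\sum_iL_i>N$. Let $k$ be the smaller of $N$ and the number of positive $L_i$. Then $k\ge1$ and $\sum_{i\le k}(1+L_i)\ge N$.

If $k=\dim H_2$, replace $k$ by $k-1\ge1$. This loses at most half of the sum, since its terms are nonincreasing. In all cases,
$$1\le k\le N,\qquad k<\dim H_2,\qquad L_k>0,\qquad\sum_{i\le k}(1+L_i)\ge N/2. \tag{3.6}$$

By Lemma 2.2, for each $i\le k$ there is an $i$-dimensional subspace of $H_2$ on which $\|A^*y\|\ge s_i\|y\|/2$. Let $V$ be a finite-dimensional subspace that contains all of them and has dimension greater than $k$. Diagonalize the form $\|A^*y\|^2$ on $V$. We obtain orthonormal vectors $f_1,\dots,f_k,f$ whose images under $A^*$ are mutually orthogonal, with $\|A^*f_i\|\ge s_i/2$.

Let $B_1$ be the normal cone operator of the subspace $X=\{x:\langle Ax,f\rangle=0\}$. Then $J_1=P_X$.

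*The adversary.* Each index $i\le k$ carries a centre $c_i$, a radius $\rho_i$ and a slope $\kappa_i$. Initially
$$c_i=0,\qquad\rho_i=\frac{Rs_i}{2\sqrt N},\qquad\kappa_i=\frac12 .$$
Call $i$ *active* if $\kappa_i\rho_i\ge8\varepsilon$. For the current values, put
$$\phi_i(y)=\kappa_i\big(|\langle y,f_i\rangle-c_i|+\rho_i/2\big).$$

When the $j$-th query $y_j$ arrives, choose an active $i$ that maximizes $\phi_i(y_j)$. Choose $\sigma\in\{-1,1\}$ with $\sigma(\langle y_j,f_i\rangle-c_i)\ge0$, and define
$$b_j(y)=\kappa_i\big(\sigma(\langle y,f_i\rangle-c_i)+\rho_i/2\big).$$
Then
$$b_j\le\phi_i\ \text{ on }H_2,\qquad b_j(y_j)=\phi_i(y_j)\ge4\varepsilon. \tag{3.7}$$
Return the answer $y_j-F_j(y_j)$, where $F_j$ is the map (2.1) built from $b_1,\dots,b_j$ and $f$. Then update
$$(c_i,\rho_i,\kappa_i)\ \longleftarrow\ \big(c_i-\tfrac34\sigma\rho_i,\ \tfrac14\rho_i,\ \tfrac12\kappa_i\big).$$

The new interval $[c_i-\rho_i,c_i+\rho_i]$ lies in the old one, and $b_j(y)\le0$ whenever $\langle y,f_i\rangle$ belongs to the new interval. In terms of the old values, the new function $\phi_i$ is at most
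$$\frac{\kappa_i}2\Big(|\langle y,f_i\rangle-c_i|+\frac78\rho_i\Big).$$
So an update does not increase $\phi_i$ at any point.

Initially $\kappa_i\rho_i=8\varepsilon e^{L_i}$, and each use of $i$ divides this product by $8$. Hence $i$ can be used
$$1+\lfloor L_i/\log8\rfloor\ge\max\{1,L_i/3\}\ge(1+L_i)/4$$
times. By (3.6), the adversary can process at least $\lceil N/8\rceil$ queries.

Suppose that $q<N/8$. Then the adversary can process all queries of the method and one more. Let the additional query be $A\hat x$, where $\hat x$ is the output. Let $m$ be its number, and put $F=F_m$.

*The answers come from a single resolvent.* The gradient of each $b_j$ is a multiple of some $f_i$. For a fixed $i$, the squared slopes sum to at most $\sum_{l\ge1}4^{-l}<1$. By the Cauchy–Schwarz inequality, Lemma 2.7 applies. By Lemma 2.1(1), $I-F=J_2$ for some maximal monotone $B_2$.

Let $l>j$. The index used at time $l$ was active at time $j$, and its function $\phi_i$ has not increased since then. By (3.7) and the choice made at time $j$, we get $b_l(y_j)\le b_j(y_j)$. Therefore $M_l(y_j)=M_j(y_j)$ for all $l>j$, and so $F(y_j)=F_j(y_j)$. The method thus outputs $\hat x$ on the problem $(B_1,B_2)$.

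*The problem has a solution of norm at most $R$.* With the final centres, put
$$p=\sum_{i\le k}\frac{c_i}{\|A^*f_i\|^2}\,A^*f_i .$$
Then $\langle Ap,f_i\rangle=c_i$ and $\langle Ap,f\rangle=0$. So $p\in X$ and $b_j(Ap)\le0$ for all $j$, which gives $F(Ap)=0$. Thus $p\in\Omega$. Since $|c_i|\le Rs_i/(2\sqrt N)$, we have $\|p\|^2\le kR^2/N\le R^2$.

*The output fails.* If $\|\hat x-P_X\hat x\|\le\eta$, then $|\langle A\hat x,f\rangle|\le\eta\|A\|\le\varepsilon$. By (2.1) and (3.7),
$$\|A\hat x-J_2A\hat x\|\ge\langle F(A\hat x),f\rangle\ge\tfrac12(4\varepsilon-\varepsilon)>\varepsilon .$$
So $\hat x$ is not an $(\eta,\varepsilon)$-solution. This contradiction proves $q\ge N/8$. ∎

## 4. Applications

We specialize Theorem 3.2 to the two problems considered in [16]. The operator $B_2$ built in Theorem 3.4 need not be a subdifferential, so no optimality is claimed within these subclasses.

### 4.1. Split Feasibility Problem

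Given nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, the task is to
$$\text{find } x\in C\ \text{ with }\ Ax\in Q. \tag{4.1}$$
This is (1.1)–(1.2) for the normal cone operators of $C$ and $Q$, whose resolvents are $P_C$ and $P_Q$.

**Theorem 4.1.** *Assume that (4.1) has a solution. Run Algorithm 1 with $J_1=P_C$ and $J_2=P_Q$, and put $z_n=P_Cx_n$. Then $\{z_n\}\subset C$ converges strongly to the solution of least norm, and*
$$\operatorname{dist}(Az_{n+1},Q)\le\varepsilon_n+\|A\|\eta_n .$$
*In iteration $n$, the number of uses of each of $A$, $A^*$ and $P_Q$ is bounded by (3.2).*

*Proof.* Apply Theorem 3.2 and note that $\|z_{n+1}-x_{n+1}\|\le\eta_n$. ∎

Suppose that $s_k=O(k^{-\alpha})$ with $\alpha>1/2$. By Example 5.2, accuracy $\varepsilon$ then requires $O(\varepsilon^{-2/(2\alpha+1)})$ uses of $A$, $A^*$ and $P_Q$. This is of smaller order than the bound $O(\varepsilon^{-1})$ given by acceleration [2], although our bound on the number of projections onto $C$ is larger.

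### 4.2. Split Minimization Problem

Given proper lower semicontinuous convex functions $f$ on $H_1$ and $g$ on $H_2$, the task is to
$$\text{find } x\in\arg\min f\ \text{ with }\ Ax\in\arg\min g. \tag{4.2}$$

**Theorem 4.2.** *Assume that (4.2) has a solution. Run Algorithm 1 with $J_1=\operatorname{prox}_{\lambda f}$ and $J_2=\operatorname{prox}_{\lambda g}$. Then $\{x_n\}$ converges strongly to the solution of least norm, the bounds (3.1)–(3.3) hold, and*
$$\operatorname{dist}\big(0,\partial f(J_1x_{n+1})\big)\le\frac{\eta_n}\lambda,\qquad\operatorname{dist}\big(0,\partial g(J_2Ax_{n+1})\big)\le\frac{\varepsilon_n}\lambda .$$

*Proof.* Apply Theorem 3.2 with $B_1=\partial f$ and $B_2=\partial g$, and use $(y-J_iy)/\lambda\in B_i(J_iy)$. ∎

## 5. Examples

The comparisons in this section are analytical; no numerical experiments are reported.

**Example 5.1.** Table 1 gives the order of $N_A(t)$ as $t\to\infty$. Under the assumptions of Theorem 3.4, this is the order of the complexity, with $t=R/\varepsilon$.

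TABLE 1. Complexity for typical operators ($\alpha>0$).

| Operator | Order of $\mathcal H_A(\rho)$ as $\rho\to0$ | Order of $N_A(t)$ |
|---|---|---|
| noncompact | $+\infty$ | $t^2$ |
| $s_k\asymp k^{-\alpha}$ | $\rho^{-1/\alpha}$ | $t^{2/(2\alpha+1)}$ |
| $s_k\asymp e^{-k^\alpha}$ | $(\log\frac1\rho)^{1+1/\alpha}$ | $(\log t)^{1+1/\alpha}$ |
| rank $d\ge1$ | $d\log\frac1\rho$ | $d\log t$ |

The first row holds because $\mathcal H_A(\rho)=\infty$ for $\rho<\inf_ks_k$. In the other rows one sums the series and solves $\mathcal H_A(\sqrt N/t)\le N$. For instance, the integration operator on $L^2(0,1)$ has $s_k=2/((2k-1)\pi)$, so its complexity is of order $(R/\varepsilon)^{2/3}$.

If $A$ is compact, then $\mathcal H_A(\rho)$ is finite for every $\rho>0$. Hence $N_A(t)\le\lceil\rho^2t^2\rceil$ for large $t$. So $N_A(t)=o(t^2)$ if and only if $A$ is compact.

**Example 5.2.** Let $s_k=O(k^{-\alpha})$ with $\alpha>0$, and take $\varepsilon_n=\eta_n=\delta_n=2^{-n}$. The function $N/\log(2N)$ is nondecreasing on the positive integers. So (3.2) gives
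$$m_n:=T_1+\dots+T_n=O\big(2^{2n/(2\alpha+1)}\big).$$
Both residuals of the strongly convergent sequence are therefore $O(m_n^{-\alpha-1/2})$, where $m_n$ counts all evaluations of $J_2$ so far.

An error bound converts this into a rate in norm. Since $\langle x^*,p-x^*\rangle\ge0$ for all $p\in\Omega$, (3.1) gives
$$\begin{aligned}\|x_{n+1}-x^*\|^2&=\|x_{n+1}\|^2-\|x^*\|^2-2\langle x^*,x_{n+1}-x^*\rangle\\&\le\delta_n(2\|x^*\|+\delta_n)+2\|x^*\|\operatorname{dist}(x_{n+1},\Omega).\end{aligned}$$
Suppose, in addition, that on bounded sets $\operatorname{dist}(x,\Omega)$ is at most a constant times the sum of the two residuals. Then $\|x_{n+1}-x^*\|^2=O(m_n^{-\alpha-1/2})$.

**Example 5.3.** For every $A\ne0$, scheme (1.4) with $x_0=x_1=0$ and $\theta_n\in[0,\frac12]$ can need at least order $1/\varepsilon$ iterations, however fast the $s_k$ decay.

Take a unit vector $f\in H_2$ with $\sigma:=\|A^*f\|\ge\|A\|/2$. Let $B_1=0$, and let $B_2$ be the subdifferential of
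$$y\mapsto\frac{2\varepsilon}\lambda\,\big|\langle y,f\rangle-R\sigma\big| .$$
Then $\|x^*\|=R$, and $y-J_2y$ is a multiple of $f$ of norm $\min\{2\varepsilon,|\langle y,f\rangle-R\sigma|\}$.

Put $\xi_n=\langle Ax_n,f\rangle$ and $\omega_n=\xi_n+\theta_n(\xi_n-\xi_{n-1})$. Since $\gamma_n\sigma^2\le1$, we have
$$\xi_{n+1}=(1-\beta_n)\omega_n+e_n,\qquad|e_n|\le2\varepsilon .$$
Both $\omega_n$ and $2\omega_n-\xi_n$ lie between $\xi_n$ and $2\xi_n-\xi_{n-1}$. Moreover,
$$2\xi_{n+1}-\xi_n=(1-\beta_n)(2\omega_n-\xi_n)-\beta_n\xi_n+2e_n .$$
Thus $\max\{|\xi_n|,|2\xi_n-\xi_{n-1}|\}$ grows by at most $4\varepsilon$ per iteration. The second residual is at most $\varepsilon$ only if $\xi_n\ge R\sigma-\varepsilon$. This takes at least $R\|A\|/(8\varepsilon)-\frac14$ iterations.

With $\varepsilon_1=\varepsilon$ and fixed $\delta_1$, Algorithm 1 needs $O(\varepsilon^{-2/3})$ evaluations of $J_2$ for the integration operator, and $O(\log(1/\varepsilon))$ for an operator of finite rank.

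## 6. Conclusion

For every solvable split variational inclusion with maximal monotone operators, Algorithm 1 converges strongly to the solution of least norm. Its cost adapts to the singular values of $A$ without any information about them. When $\dim H_2\ge2$ and $\eta\|A\|\le\varepsilon$, the number $N_A(R/\varepsilon)$ is, up to absolute constants, the least worst-case number of evaluations of a fixed resolvent of $B_2$ for deterministic methods. We have not determined the optimal number of evaluations of $J_1$, the complexity of randomized methods, or whether the same bounds can be reached with bounded memory.
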